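\documentclass[oneside,english]{amsart}
\usepackage{times,geometry,amsthm,amssymb,mathtools,bm,hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathcal{K}}\newcommand{\JJ}{\mathcal{J}}
\newcommand{\NN}{\mathcal{N}}\newcommand{\UU}{\mathcal{U}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bW}{\mathbf{W}}
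\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bPhi}{\mathbf{\Phi}}\newcommand{\bOmega}{\mathbf{\Omega}}
\newcommand{\bDelta}{\mathbf{\Delta}}\newcommand{\bpi}{\bm{\pi}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\fg}{\mathfrak{g}}\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fu}{\mathfrak{u}}\newcommand{\fz}{\mathfrak{z}}
\newcommand{\fgl}{\mathfrak{gl}}\newcommand{\fsl}{\mathfrak{sl}}
\DeclareMathOperator{\GL}{GL}\DeclareMathOperator{\SL}{SL}
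\DeclareMathOperator{\Hom}{Hom}\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\price}{price}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{The Price of Invariance for Scalable Natural Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Scalable versions of natural gradient descent keep only part of its invariance to reparameterization. We determine how much can be kept. The price of a group of reparameterizations is the least product of memory and differentiation passes per step with which an optimizer can be exactly invariant to it. For perceptrons of fixed depth and width $n$, we prove that every group containing the invariance group of Kronecker-Factored Approximate Curvature (K-FAC) has price of order $n^2$, $n^3$ or $n^4$, and we say which. At K-FAC's price $n^2$, one can add invariance to arbitrary weight-dependent shifts of the biases, and essentially nothing else. Adding the rescaling of a single weight already costs as much, up to a constant, as exact natural gradient. We also characterize all connected reductive groups which admit a scalable invariant metric. The obstruction is an imbalance between a representation and its dual.
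\end{abstract}

\maketitle

\section{introduction}

A neural network can be written in many coordinate systems, and gradient descent behaves differently in each. Natural gradient descent~\cite{Amari} removes this dependence to first order, but it requires solving a linear system in all $P$ parameters. Its practical descendants give up part of the invariance. Diagonal natural gradient is invariant to rescalings of individual weights. Ollivier's unitwise metrics~\cite{Ollivier} are invariant to recombinations of the signals entering each unit, and his cheaper quasi-diagonal metrics lose this property. K-FAC~\cite{KFAC} is invariant to affine changes of basis for the activations and pre-activations. Luk and Grosse~\cite{LG} explained the last fact by constructing K-FAC as the exact natural gradient of a coordinate-free metric. They also pointed out what it omits, for example permutations of the entries of a weight matrix.

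Each of these results starts with an algorithm and finds its group. Later work computes the groups of other algorithms~\cite{Goodbrake}, designs optimizers around the symmetries of an architecture~\cite{Artemev,LauSu}, or shows that the usual block-local first-order rules are not invariant to certain rescalings~\cite{Kim}. None of it says whether the missing invariances had to be lost. Could some other algorithm, no more expensive than K-FAC, have the invariances of both K-FAC and diagonal natural gradient?

We start with the group instead. An optimizer may study the model for as long as it likes and keep $M$ real numbers. It must then compute each update with $q$ forward-mode or reverse-mode passes. The \emph{price} of a group is the least value of $(M+P)q$ among optimizers invariant to it. Our main result finds the order of the price of \emph{every} group containing the K-FAC group. Only three orders occur, namely $P$, $P^{3/2}$ and $P^2$ (Table~\ref{tab:types}). In particular, the answer to the question above is no: the two invariances together cost as much as full invariance. On the other hand, K-FAC is not maximal. Two Fisher-vector products per step buy first-order invariance to every smooth change of the biases, including mean subtraction with backpropagation through the mean.

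\begin{table}[h]
\begin{tabular}{|c|l|c|}
\hline
Type & Typical reparameterization added to the K-FAC group & Price\\
\hline
I & biases are shifted by functions of the other parameters & $\Theta(n^2)$\\
II & a weight matrix is shifted by a function of another layer & $\Theta(n^3)$\\
III & one weight is rescaled, or two weights of a layer are exchanged & $\Theta(n^4)$\\
\hline
\end{tabular}
\smallskip
\caption{The three prices for perceptrons of width $n$ and fixed depth.}
\label{tab:types}
\end{table}

The same tools apply to groups unrelated to K-FAC. For connected reductive groups, we give a necessary and sufficient condition for an invariant metric to be computable with $O(P)$ memory and a bounded number of passes. Some noncompact groups of dimension about $P^2/2$ satisfy it. Ollivier's much smaller unitwise group does not, so the loss of invariance in his quasi-diagonal reduction is unavoidable.

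Several ingredients have precedents. For one layer without biases, our classification reduces to the maximality of the tensor product subalgebra, due to Dynkin~\cite{Dynkin}. Our type~I metric has the form of Mandel's balancing preconditioner~\cite{Mandel}. Coarse corrections to K-FAC, aimed at accuracy, were studied in~\cite{Koroko,Tselepidis}. Known matrix-vector lower bounds for linear systems~\cite{BHSW,DEM} do not allow the solver to store information about the matrix beforehand, as a preconditioner does. We therefore adapt to real matrices the compression argument for inverting permutations with advice~\cite{GT,Yao}.

\subsection{Organization of the paper.}~\mbox{}

Section~\ref{sec:background} defines the price and states the trichotomy. Section~\ref{sec:groups} classifies the groups containing the K-FAC group. Section~\ref{sec:metrics} constructs invariant metrics for them, and Section~\ref{sec:lower} proves the matching lower bounds. Section~\ref{sec:reductive} treats reductive groups. Matrices and coordinate vectors are written in boldface, and constants in $O(\cdot)$ are absolute.

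\section{background}\label{sec:background}

\subsection{Algorithmic background}~\mbox{}

\subsubsection{Natural gradient methods}~\mbox{}

Let $V=\RR^P$ be the tangent space at the current parameters. A \emph{task} is an $N\times P$ matrix $\bJ$ of rank $P$, for any $N$. Its rows are the pullbacks of output covectors at a sample of inputs. Depending on the covectors, $\bF=\bJ^\top\bJ$ is the Fisher, Gauss-Newton or generalized Gauss-Newton matrix; see~\cite[Section 3]{LG}. Every gradient has the form $\bg=\bJ^\top\br$ for a \emph{residual} $\br\in\RR^N$. A \emph{pass} is one product of $\bJ$ or $\bJ^\top$ with a vector.

\begin{Definition}
A \emph{method} with memory $M$ and $q\geq1$ passes on a class of tasks assigns a positive-definite matrix $\bK(\bJ)$ to each task. It consists of two parts.
\begin{itemize}
\item The \emph{setup} is an arbitrary map $\bJ\mapsto\sigma(\bJ)\in\RR^M$.
\item The \emph{step} receives $\sigma(\bJ)$ and any residual $\br$. It makes at most $q$ adaptively chosen passes, the first of which computes $\bg$, and returns $\bu(\bJ,\br)=\bK(\bJ)^{-1}\bJ^\top\br$.
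\end{itemize}
For each $N$, the step must be a regular procedure in the sense of Section~\ref{sec:regular}. The \emph{cost} of the method is $(M+P)q$.
\end{Definition}

The setup stands for everything the optimizer has learned so far, which may include the identity of the coordinate system. Only the next residual is withheld from it. Regularity allows arithmetic, comparisons and smooth functions, but forbids packing two real numbers into one. We measure cost by a product because memory and passes can be traded: exact natural gradient is computable with $O(t)$ passes and $O(P^2/t)$ memory for every $t\leq P$ (Appendix~\ref{app:tradeoff}).

\subsubsection{Invariance and its price}~\mbox{}

A reparameterization with Jacobian $\bT$ replaces $\bJ$ by $\bJ\bT$.

\begin{Definition}
Let $H$ be any subgroup of $\GL(V)$ and $\JJ$ a class of tasks. A method on $\JJ H=\{\bJ\bT:\bJ\in\JJ,\ \bT\in H\}$ is \emph{$H$-invariant} if $\bK(\bJ\bT)=\bT^\top\bK(\bJ)\bT$ for all $\bJ\in\JJ H$ and $\bT\in H$. Equivalently,
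\begin{equation}\label{eq:invariance}
\bu(\bJ\bT,\br)=\bT^{-1}\bu(\bJ,\br).
\end{equation}
The \emph{price} of $H$ on $\JJ$ is the least cost of such a method.
\end{Definition}

For affine reparameterizations with linear part in $H$, Eqn.~\ref{eq:invariance} gives exact invariance at any step size. Smooth reparameterizations are covered too. If a group of diffeomorphisms contains the translations, then its Jacobians form a group $H$ by the chain rule, and Eqn.~\ref{eq:invariance} expresses first-order invariance.

\subsubsection{The K-FAC group}~\mbox{}

Consider multilayer perceptrons (MLPs) with $L\geq2$ layers,
\[
\bz_l=\bW_l\ba_{l-1}+\bb_l,\qquad \ba_l=\rho_l(\bz_l).
\]
All vectors have dimension $n\geq3$, and each $\rho_l$ is a smooth scalar function applied coordinatewise. Thus $P=Ln(n+1)$ and
\[
V=V_1\oplus\dots\oplus V_L,\qquad V_l=U_l\oplus B_l,
\]
where $U_l$ holds the weights and $B_l$ the biases. An \emph{MLP task} is a task whose rows are the gradients of $\langle\mathbf{o},\ba_L\rangle$ for one such network, at a list of inputs and output covectors $\mathbf{o}$. The $l$-th component of a row is $(\DD\bz_l\,\ba_{l-1}^\top,\DD\bz_l)$, where $\DD\bz_l$ is the pre-activation derivative. Hence $2Ln$ numbers specify a row. We write $\price(H)$ for the price on the class of all MLP tasks.

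Affine changes of basis for the activations and pre-activations act on $V$ by
\[
(\bW_l,\bb_l)\mapsto\big(\bPhi_l\bW_l\bOmega_l,\ \bPhi_l(\bW_l\bm{\gamma}_l+\bb_l)\big),
\]
with $\bPhi_l,\bOmega_l$ invertible and $\bm{\gamma}_l\in\RR^n$~\cite{LG}. These maps form the \emph{K-FAC group} $\KK$. Undamped K-FAC is invariant to these changes of basis, and uses one pass and $O(P)$ memory.

For $S\subseteq\{1,\dots,L\}$, put $B_S=\bigoplus_{l\in S}B_l$. The quotient $V/B_S$ is a sum of $L$ matrix spaces, of size $n\times n$ for $l\in S$ and $n\times(n+1)$ otherwise. Let $G_S\supseteq\KK$ be the group of all invertible maps which preserve $B_S$ and act on each summand of $V/B_S$ separately, by left and right multiplication.

In the next definition, groups acting on $U_l$ are extended by the identity on the other coordinates, and elements of $\Hom(U_k,U_l)$ are extended by zero.

\begin{Definition}
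A group $H\supseteq\KK$ has \emph{type III} if it contains $\SL(U_l)$ for some $l$. If not, it has \emph{type II} when it contains $\bI+\Hom(U_k,U_l)$ for some $k\neq l$, and \emph{type I} otherwise.
\end{Definition}

\begin{Theorem}\label{thm:main}
Let $H$ be any subgroup of $\GL(V)$ which contains $\KK$.
\begin{enumerate}
\item If $H$ has type I, then $P\leq\price(H)\leq O(L^2n^2)$. Moreover, a subgroup of finite index in $H$ lies in some $G_S$.
\item If $H$ has type II, then $n^3/64\leq\price(H)\leq O(L^3n^3)$.
\item If $H$ has type III, then $n^4/24\leq\price(H)\leq O(L^2n^4)$.
\end{enumerate}
\end{Theorem}

Every $G_S$ has type I. Up to finite index, these groups therefore contain all the invariance that can be added to K-FAC at cost $o(n^3)$.

\begin{Remark}
As in~\cite{LG}, we study exact invariance in exact arithmetic. We make no claim about approximate invariance or about training speed. Computation between passes is free in our model, which strengthens the lower bounds. The type~I step needs only ordinary matrix products. The type~II step shows that the lower bound is sharp, and is not meant to be practical.
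\end{Remark}

\subsection{Mathematical background}~\mbox{}

\subsubsection{Regular maps}\label{sec:regular}~\mbox{}

A map between subsets of Euclidean spaces is \emph{regular} if its domain is a countable union of sets on each of which it is Lipschitz. Smooth maps are regular. Regularity is preserved by composition, by pairing and by countable case distinctions, so Gaussian elimination and Gram-Schmidt are regular. A regular map does not increase Hausdorff dimension. A procedure is regular if its queries and outputs are regular functions of its input and of the answers received so far.

A set of matrices is \emph{described by $m$ numbers} if it is a regular image of a subset of $\RR^m$. This holds for any countable union of smooth images of $m$-dimensional cubes, $m\geq1$, since the cubes can be placed disjointly.

\subsubsection{Matrix groups}~\mbox{}

For any subgroup $H$ of $\GL(V)$, closed or not, the set
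\[
\fh=\{\bX:\exp(t\bX)\in H\text{ for all }t\in\RR\}
\]
is a Lie algebra~\cite[Chapter 2]{Rossmann}, and $H$ normalizes it. The type conditions say that $\fh\supseteq\fsl(U_l)$ and $\fh\supseteq\Hom(U_k,U_l)$, respectively. We also use that a real algebraic group has finitely many connected components. The identity component of a Lie group $H$ is written $H^\circ$.

\section{groups containing the k-fac group}\label{sec:groups}

\subsection{An associative algebra}~\mbox{}

Write $V=\RR^n\otimes C$, where $C=\bigoplus_lC_l$ and $C_l=\RR^{n+1}$ indexes the columns of layer $l$. The basis $\be_0,\dots,\be_n$ of $C_l$ is chosen so that $\be_0$ is the bias column. Let $1_l$ be the projection of $C$ onto $C_l$, and let $\bE_{jj'}$ denote matrix units. The Lie algebra $\fk$ of $\KK$ is spanned by the spaces $\fgl_n\otimes1_l$ and $\bI\otimes\fp_l$, where
\[
\fp_l=\{\bY\in\End C_l:\bY\be_0\in\RR\be_0\}.
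\]
Thus $\fp_l$ contains every matrix unit except the $\bE_{j0}$ with $j\geq1$. Throughout this section, $H\supseteq\KK$.

\begin{Lemma}\label{lem:algebra}
There are subspaces $R_{lk}\subseteq\Hom(C_k,C_l)$ and a Lie algebra $\fz$ with $\bigoplus_l\fp_l\subseteq\fz\subseteq\bigoplus_l\End C_l$ such that
\begin{equation}\label{eq:decomposition}
\fh=\bigoplus_{k\neq l}(\fgl_n\otimes R_{lk})\ \oplus\ \bigoplus_l(\fsl_n\otimes R_{ll})\ \oplus\ (\bI\otimes\fz).
\end{equation}
The sum $R=\bigoplus_{l,k}R_{lk}$ is an associative algebra containing each $1_l$, and $[\fz,R]\subseteq R$. Both $R$ and $\fz$ are spanned by diagonal matrices and matrix units.
\end{Lemma}

\begin{proof}
Under the adjoint action of $\bigoplus_l\fsl_n\otimes1_l$, the isotypic components of $\fgl(V)$ are the spaces $\fgl_n\otimes\Hom(C_k,C_l)$ for $k\neq l$, the spaces $\fsl_n\otimes\End C_l$, and $\bI\otimes\bigoplus_l\End C_l$. The underlying irreducible modules are absolutely irreducible, and are distinct because $n\geq3$. As $\fh$ is a submodule containing $\fk$, we get Eqn.~\ref{eq:decomposition} and the stated inclusions.

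For any $i\neq i'$, we have $R=\{\bY:\bE_{ii'}\otimes\bY\in\fh\}$. The identity
\[
[\bE_{12}\otimes\bY,\ \bE_{23}\otimes\bY']=\bE_{13}\otimes\bY\bY'
\]
shows that $R$ is closed under products. Bracketing with $\bI\otimes\fz$ gives $[\fz,R]\subseteq R$. Finally, $\fz$ contains every diagonal matrix on $C$. Hence $R$ and $\fz$ split into weight spaces for these matrices, which is the last claim.
\end{proof}

Call a map into $C_l$ a \emph{bias map} if its image lies in $\RR\be_0$.

\begin{Lemma}\label{lem:bias}
If $H$ does not have type III, then every element of $R_{ll}$ is a multiple of $1_l$ plus a bias map. If $H$ has type I, then $R_{lk}$ consists of bias maps for all $k\neq l$.
\end{Lemma}

\begin{proof}
Suppose the first claim fails. Then, for some distinct $j,j'\geq1$, the space $R_{ll}$ contains $\bE_{jj'}$, or $\bE_{j0}$, or a diagonal matrix $\bY$ with $\bY_{jj}\neq\bY_{j'j'}$. In the last two cases, $[\bE_{j0},\bE_{0j'}]$ or $[\bY,\bE_{jj'}]$ again gives $\bE_{jj'}\in R_{ll}$. Brackets with $\fp_l$ now give all off-diagonal matrix units with indices at least $1$, and products give the diagonal ones. So $\fh$ contains $(\fsl_n\otimes\fgl_n)\oplus(\bI\otimes\fsl_n)=\fsl(U_l)$, and $H$ has type III.

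For $k\neq l$, the space $R_{lk}$ is stable under left multiplication by $\fp_l$ and right multiplication by $\fp_k$. If it contains a matrix unit outside row $0$, it therefore contains all $\bE_{jj'}$ with $j,j'\geq1$. Then $\fh\supseteq\Hom(U_k,U_l)$, and $H$ does not have type I.
\end{proof}

\subsection{Structure of the first two types}~\mbox{}

\begin{Proposition}\label{prop:typeI}
If $H$ has type I, then $\fh$ lies in the Lie algebra of some $G_S$.
\end{Proposition}

\begin{proof}
Let $S$ be the set of layers $l$ for which the $l$-th block of every element of $\fz$ lies in $\fp_l$. If $l\notin S$, then $\fz$ contains some $\bE_{j0}\in\End C_l$ with $j\geq1$. Suppose that $R_{lk}$ contains a nonzero bias map $\be_0\bc^\top$, for such an $l$ and any $k$. Among the rows $1,\dots,n$ of $[\bE_{j0},\be_0\bc^\top]\in R_{lk}$, row $j$ equals $\bc^\top$ and the others vanish. This contradicts Lemma~\ref{lem:bias}.

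Hence $R$ is spanned by the $1_l$ and by bias maps into layers of $S$. By Eqn.~\ref{eq:decomposition}, $\fh$ preserves $B_S$. It acts on each summand of $V/B_S$ separately, by maps of the form $\bX\otimes\bI+\bI\otimes\bY$.
\end{proof}

\begin{Proposition}\label{prop:typeII}
If $H$ does not have type III, then $\fh$ lies in the Lie algebra of a connected Lie group $G=\UU\Sigma$. Here $\UU$ is a subgroup whose elements satisfy $(\bT-\bI)^{2L}=\mathbf{0}$, and $\Sigma\subseteq G$ is described by $O(L^2n^2)$ numbers.
\end{Proposition}

\begin{proof}
Let $\NN$ be the radical of $R$, so that $\bar R=R/\NN$ is semisimple. By Lemma~\ref{lem:bias}, the nilpotent elements of $R_{ll}$ are those in $\spn\{\bE_{0j}:j\geq1\}$. They form an ideal of $R_{ll}$ with square zero and codimension at most $2$. The corner $1_l\bar R1_l$ is a semisimple quotient of $R_{ll}$, so its dimension is at most $2$.

For idempotents $e,f$ in a semisimple algebra, we have
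\[
(\dim e\bar Rf)^2\leq\dim e\bar Re\cdot\dim f\bar Rf.
\]
Indeed, equality holds in a matrix algebra over a division algebra, and Cauchy-Schwarz handles direct sums. It follows that $\dim\bar R\leq2L^2$.

A product of $2L$ composable blocks of $\NN$ passes through $2L+1$ layer indices, and so visits some layer $l$ three times. It then contains a product of two nilpotent elements of $R_{ll}$, which is zero. Hence $\NN^{2L}=0$.

Put $\fu=\fgl_n\otimes\NN$ and $\UU=\bI+\fu$. Conjugation by $\exp\fz$ acts on $R$ by automorphisms, which preserve $\NN$. Thus $\fu$ is an ideal of the Lie algebra $\fh+\fu$. Let $G$ be the connected group with this Lie algebra. Then $\UU$ is a closed normal subgroup, and
\[
\dim G/\UU\leq n^2\dim\bar R+\dim\fz\leq2L^2n^2+L(n+1)^2.
\]
Take for $\Sigma$ the union of the images of countably many local sections covering $G/\UU$.
\end{proof}

To pass from $\fh$ back to $H$, we must control the connected components.

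\begin{Lemma}\label{lem:normalizer}
The group $H$ lies in a real algebraic group $\hat H$ of the same type.
\end{Lemma}

\begin{proof}
Let $\hat H$ be the normalizer of $\fh$ in $\GL(V)$. Both $\fsl(U_l)$ and $\Hom(U_k,U_l)$ are generated by off-diagonal matrix units of $\fgl(V)$. So it suffices to show that such a unit $\bE$ belongs to $\fh$ whenever $[\bE,\fh]\subseteq\fh$. The diagonal elements of $\fk$ separate the coordinates of $V$. Hence $\bE$ is a multiple of $[\bE,\bX]$ for some diagonal $\bX\in\fk\subseteq\fh$.
\end{proof}

\subsection{Examples}~\mbox{}

In each example, $H$ is generated by $\KK$ and the given map $\bT$.

\begin{Example}[Centering]
Consider a smooth reparameterization which keeps the weight matrices and changes the biases in any way. Mean-only batch normalization~\cite{SK} on a fixed batch is of this kind. Its Jacobian $\bT$ is the identity modulo the biases. So $H\subseteq G_{\{1,\dots,L\}}$ has type I.
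\end{Example}

\begin{Example}[Whitening]
Let $\bT$ be block triangular with respect to the layers, with block diagonal in $\KK$. Suppose that its component $V_k\to U_l$ is nonzero for some $k\neq l$. This describes the shift $\bW_l\mapsto\bW_l+\bW_k$. It also describes the Jacobian of a whitening layer~\cite{Huang} when the effective weights vary with an earlier layer. All elements of $H$ are block triangular with block diagonal in $\KK$, so $H$ does not have type III.

Suppose $H$ had type I. Let $\bX=\sum_kk(\bI\otimes1_k)\in\fk$, and let $p$ be the projection onto $U_l$. The matrix $\bT\bX\bT^{-1}\in\fh$ has the same diagonal blocks as $\bX$, so Lemma~\ref{lem:bias} gives $p\bT\bX\bT^{-1}=lp$. Then $p\bT\bX=lp\bT$, so $p\bT$ vanishes on $V_k$ for all $k\neq l$. This is a contradiction, and $H$ has type II.
\end{Example}

\begin{Example}[Single weights]
Let $\bT\neq\bI$ rescale one entry of $\bW_l$, or exchange two entries. Then $H$ preserves $V_l$ and $B_l$, and $\bT-\bI$ has rank one on $V_l/B_l$. Only scalars commute with the action of $\fk$ on this quotient. So for some $\bX\in\fk$, the element $\bT\bX\bT^{-1}-\bX$ of $\fh$ has rank $1$ or $2$ there.

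If $H$ did not have type III, this map would have the form $\bY\otimes\bI+\bI\otimes\bY'$ by Lemma~\ref{lem:bias}. But a nonzero map of that form has rank at least $n\geq3$. This is clear if $\bY$ is scalar. Otherwise, $\bY_{21}\neq0$ in some basis, and $\bY_{21}\bI$ is a block of the map. Hence $H$ has type III.
\end{Example}

\section{invariant metrics}\label{sec:metrics}

\subsection{The balanced Kronecker metric}~\mbox{}

We construct a $G_S$-invariant metric which is exact on $B_S$ and Kronecker-factored on the quotient. Let $\bPi$ be the $\bF$-orthogonal projection onto $B_S$. The quotient $V/B_S$ carries the metric
\[
[\bv]\mapsto\min_{\bb\in B_S}(\bv+\bb)^\top\bF(\bv+\bb).
\]
Let $\bar\bF_l$ be its restriction to the $l$-th summand. Let $\bG_l$ minimize $\tr(\bG^{-1}\bar\bF_l)+\log\det\bG$ over Kronecker products $\bG$ of two positive-definite factors, one for the rows and one for the columns. This is the usual log-determinant approximation~\cite{Wiesel,FISMO}.

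The minimum exists because the objective has compact sublevel sets in the positive-definite cone, in which the Kronecker products are closed. It is also unique. A Kronecker change of basis takes any two distinct candidates to $\bI$ and $e^{\bX}$ with $\bX$ diagonal, and the objective is strictly convex along the path of Kronecker products $e^{t\bX}$.

\begin{Definition}
The \emph{balanced Kronecker metric} is given by
\[
\bv^\top\bK\bv=(\bPi\bv)^\top\bF(\bPi\bv)+\sum_l[\bv]_l^\top\bG_l[\bv]_l.
\]
\end{Definition}

\begin{Theorem}\label{thm:balanced}
The balanced Kronecker metric defines a $G_S$-invariant method on all tasks, with memory $O(L^2n^2)$ and five passes.
\end{Theorem}

\begin{proof}
Replace $\bF$ by $\bT^\top\bF\bT$ with $\bT\in G_S$. Then $\bPi$ becomes $\bT^{-1}\bPi\bT$, and $\bar\bF_l$ is pulled back by a Kronecker map. Pulling back $\bG$ by the same map changes the objective by a constant. By uniqueness, $\bG_l$ is pulled back as well. Hence $\bK$ becomes $\bT^\top\bK\bT$.

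Let $\bZ$ be the inclusion of $B_S$ and put $\bF_B=\bZ^\top\bF\bZ$, so that $\bPi=\bZ\bF_B^{-1}\bZ^\top\bF$. Let $\mathbf{\Gamma}$ be $\bigoplus_l\bG_l^{-1}$ padded with zeros on $B_S$. In the coordinates $(\bPi\bv,[\bv])$, the metric is block diagonal and positive-definite. Inverting it there gives
\[
\bK^{-1}=\bZ\bF_B^{-1}\bZ^\top+(\bI-\bPi)\mathbf{\Gamma}(\bI-\bPi)^\top.
\]
The setup stores $\bF_B^{-1}$, whose order is at most $Ln$, and the factors of each $\bG_l^{-1}$. The step needs the gradient and two products with $\bF$.
\end{proof}

\subsection{Storing part of a group}~\mbox{}

Tasks have rank $P$, so every matrix group acts freely on them. The next two lemmas use this.

\begin{Lemma}\label{lem:store}
Suppose $H=H_1\Sigma$, where $H_1$ is a subgroup and $\Sigma$ is described by $m$ numbers. An $H_1$-invariant method on $\JJ H_1$ with memory $M$ gives an $H$-invariant method on $\JJ H$ with memory $M+m$ and the same number of passes.
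\end{Lemma}

\begin{proof}
Choose a representative $\bJ_0\in\JJ$ of each $H$-orbit. The setup writes $\bJ=\bJ_0\bT$ and factors $\bT=\bT_1\bS$ with $\bT_1\in H_1$, $\bS\in\Sigma$. It stores $\bS$ and the given method's memory for $\bJ\bS^{-1}=\bJ_0\bT_1$. The step runs that method on $\bJ\bS^{-1}$ and multiplies the result by $\bS^{-1}$. If $\bK_1$ is the given metric, the new one is $\bK(\bJ_0\bT)=\bT^\top\bK_1(\bJ_0)\bT$, which is invariant.
\end{proof}

\begin{Lemma}\label{lem:unipotent}
Let $\UU$ be a group whose elements satisfy $(\bT-\bI)^{2L}=\mathbf{0}$. On the $\UU$-orbits of MLP tasks, there is a $\UU$-invariant method with memory $P(2Ln+1)$ and $4L-1$ passes.
\end{Lemma}

\begin{proof}
In each orbit, choose an MLP task $\bJ_0$ and $P$ of its rows which form an invertible matrix $\bA$. Store the indices of these rows, and $2Ln$ numbers for each of them. The same rows of $\bJ=\bJ_0\bT$ form $\bA\bT$, so one pass gives a product with $\bT$ or $\bT^\top$. The metric $\bK(\bJ)=\bT^\top\bA^\top\bA\bT$ is invariant. Since $\bT^{-1}=\sum_{j<2L}(\bI-\bT)^j$, applying $\bK^{-1}$ to the gradient takes $2(2L-1)$ further passes.
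\end{proof}

\section{lower bounds}\label{sec:lower}

\subsection{Solving linear systems with advice}~\mbox{}

We will turn an invariant method into a solver for hidden linear systems. Each system it solves then shortens a description of the hidden matrices, and the memory has to make up the difference.

\begin{Lemma}\label{lem:compression}
Let $\Omega\subseteq\prod_i\GL(d_i,\RR)$ be nonempty and open. Suppose that for every $(\bA_i)\in\Omega$ there is an advice vector in $\RR^{M'}$ on which a fixed regular procedure does the following.
\begin{enumerate}
\item From the advice alone, it computes linearly independent vectors $\by_{i1},\dots,\by_{im_i}\in\RR^{d_i}$ for each $i$.
\item It makes adaptively chosen products $\bA_i\bv$ and $\bA_i^\top\bv$. For each $i$, it outputs all the vectors $\bA_i^{-1}\by_{ij}$ after at most $t_i$ products involving $\bA_i$. From then on it may read $\bA_i$ in full.
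\end{enumerate}
Then $M'\geq\sum_im_i(d_i-t_i-2m_i)$.
\end{Lemma}

\begin{proof}
Just before the procedure may read $\bA_i$, let it multiply $\bA_i$ by each of its $m_i$ outputs for that index. We encode $(\bA_i)$ by writing down the advice, followed by enough numbers to answer the products in order.

Fix $i$ and drop it from the notation. At any moment, let $E$ and $E'$ be the spans of the vectors multiplied so far by $\bA$ and by $\bA^\top$. The matrices consistent with the answers form an affine space of dimension
\[
\varphi=(d-\dim E)(d-\dim E').
\]
A product $\bA\bv$ with $\bv\in E$ is already known. If $\bv\notin E$, the orthogonal projection of $\bA\bv$ onto $E'$ is known, and we write the other $d-\dim E'$ coordinates. This number equals the decrease of $\varphi$. Products with $\bA^\top$ are treated symmetrically. When the procedure may read $\bA$, we write the remaining $\varphi$ coordinates. In total, this scheme spends $d^2$ numbers on $\bA$.

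Now let $Y=\spn\{\by_1,\dots,\by_m\}$. Call a product $\bA\bv$ \emph{short} if $\bv\notin E$ and $\bA\bv\in\bA E+Y$. The quantity
\[
\dim(\bA E\cap Y)=\dim E+m-\dim(\bA E+Y)
\]
increases by one at each short product and is otherwise unchanged. It starts at $0$, and it ends at $m$ because of the products we added. So exactly $m$ products are short. For each of them, we instead write the coordinates of the answer in the known space $\bA E+Y$. Since $\dim E+\dim E'\leq t+m$, each replacement saves at least
\[
(d-\dim E')-(\dim E+m)\geq d-t-2m
\]
numbers. The whole code therefore has length at most
\[
D=M'+\sum_i\big(d_i^2-m_i(d_i-t_i-2m_i)\big).
\]

There are finitely many possibilities for the length of the code and the positions of the short products. For each of them, simulating the procedure recovers $(\bA_i)$ as a regular function of the code. Hence $\Omega$ has Hausdorff dimension at most $D$. Its dimension is $\sum_id_i^2$, and the claim follows.
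\end{proof}

\subsection{Mixing within a layer}~\mbox{}

\begin{Proposition}\label{prop:lowerIII}
Suppose $H\supseteq\SL(U_l)$, and let $\bJ_0$ be any task. Every $H$-invariant method on the orbit $\bJ_0H$ has cost at least $n^4/24$.
\end{Proposition}

\begin{proof}
Put $d=n^2$ and $m=\lfloor d/6q\rfloor$. If $m=0$, then $Pq\geq d^2/6$. Otherwise $m\geq d/12q$. The steps $\bu(\bJ_0,\br)$ span $V$, so we can fix residuals $\br_1,\dots,\br_m$ whose steps have linearly independent $U_l$-components $\by_1,\dots,\by_m$.

For $\bA\in\GL(U_l)$ with positive determinant, let $\bT=(\det\bA)^{-1/d}\bA\in H$. Take $\sigma(\bJ_0\bT)$ and $\det\bA$ as advice. As $\bJ_0$ is fixed, one product with $\bA$ or $\bA^\top$ simulates a pass on $\bJ_0\bT$. By Eqn.~\ref{eq:invariance}, running the step on $\br_j$ yields $\bA^{-1}\by_j$. We use $t=mq$ products in total, and $t+2m\leq d/2$. Lemma~\ref{lem:compression} gives $M+1\geq md/2\geq d^2/24q$.
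\end{proof}

\subsection{Mixing between layers}~\mbox{}

A shear $\bI+\bX$ with $\bX^2=\mathbf{0}$ is easy to invert, so one orbit no longer suffices. We hide $n-1$ matrices in the inputs of a fixed network and build the shear from their inverses. The inverses cancel in the Jacobian, but an invariant update must still contain them.

\begin{Proposition}\label{prop:lowerII}
If $H\supseteq\bI+\Hom(U_k,U_l)$ for some $k\neq l$, then $\price(H)\geq n^3/64$.
\end{Proposition}

\begin{proof}
\emph{The network.} Choose distinct nonzero vectors $\bpi_{hx}\in\RR^n$, for $1\leq h\leq L$ and $0\leq x\leq n$, which are affinely independent for each fixed $h$. Choose an invertible $L\times L$ matrix $(\lambda_{hj})$ with no zero entries, and put $\lambda_{h,L+1}=1$. For $n\times n$ matrices $\bA_1^\circ,\dots,\bA_n^\circ$, set
\[
\bp_{hix}=(\bA_i^\circ)^\top\bpi_{hx}.
\]
The coordinates of these $P$ vectors are pairwise distinct linear forms in the entries of the matrices. Fix invertible $\bA_i^\circ$ for which they take distinct values. Take $\bW_j=\bI$ and $\bb_j=\mathbf{0}$ in every layer. Choose smooth activation functions such that, near each coordinate $\tau$ of each $\bp_{hix}$,
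\[
\rho_j(s)=\tau+\frac{\lambda_{hj}}{\lambda_{h,j+1}}(s-\tau).
\]

\emph{The data.} Let $\bA_1=\bA_1^\circ$, and let $A=(\bA_2,\dots,\bA_n)$ range over a small neighborhood $\Omega$ of $(\bA_2^\circ,\dots,\bA_n^\circ)$. Put $\bDelta_i=\bA_i-\bA_i^\circ$. The example $(h,i,x)$ has input $\bp_{hix}+(\lambda_{hl}/\lambda_{h1})\bDelta_i^\top\bpi_{hx}$ and output covector $\be_i$. On this example,
\[
\ba_{j-1}=\bp_{hix}+\frac{\lambda_{hl}}{\lambda_{hj}}\bDelta_i^\top\bpi_{hx},\qquad\DD\bz_j=\lambda_{hj}\be_i.
\]
For $\bv\in V$, let $\bw_{ji}\in\RR^n$ and $b_{ji}\in\RR$ be its components on the incoming weights and the bias of unit $i$ in layer $j$. The Jacobian $\bJ_A$ is then
\begin{equation}\label{eq:hard}
(\bJ_A\bv)_{hix}=\sum_j\lambda_{hj}\big(\langle\bp_{hix},\bw_{ji}\rangle+b_{ji}\big)+\lambda_{hl}\Big\langle\bpi_{hx},\ \bDelta_i\sum_j\bw_{ji}\Big\rangle.
\end{equation}
Suppose all $\bDelta_i$ vanish and $\bJ_A\bv=\mathbf{0}$. Affine independence gives $\sum_j\lambda_{hj}(\bw_{ji},b_{ji})=\mathbf{0}$ for all $h,i$, and so $\bv=\mathbf{0}$. Hence $\bJ_A$ is an invertible MLP task when $\Omega$ is small. By Eqn.~\ref{eq:hard}, a pass on $\bJ_A$ needs one product with each $\bA_i$, or one with each $\bA_i^\top$.

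The rows with $i=1$ do not depend on $A$. They form a basis of the linear forms in the variables $(\bw_{j1},b_{j1})_j$. So for $\bc\in\RR^n$ there is a residual $\br(\bc)$, linear in $\bc$ and independent of $A$, with
\begin{equation}\label{eq:residual}
\langle\br(\bc),\bJ_A\bv\rangle=\langle\bc,\bw_{k1}\rangle.
\end{equation}

\emph{The shear.} Define $\bX_A\in\Hom(U_k,U_l)$ as follows. For $i\geq2$, the incoming weights of unit $i$ in layer $l$ of $\bX_A\bv$ are $\bA_i^{-1}\bw_{k1}$. All its other components vanish. Then $\bT_A=\bI+\bX_A$ lies in $H$, and $\bT_A^{-1}=\bI-\bX_A$. By Eqn.~\ref{eq:hard},
\[
(\bJ_A\bX_A\bv)_{hix}=\lambda_{hl}\langle\bpi_{hx},(\bA_i^\circ+\bDelta_i)\bA_i^{-1}\bw_{k1}\rangle=\lambda_{hl}\langle\bpi_{hx},\bw_{k1}\rangle
\]
for $i\geq2$, and the entries with $i=1$ vanish. Thus $\bJ_A\bT_A-\bJ_A$ does not depend on $A$. A pass on $\bJ_A\bT_A$ therefore also needs just one product for each $i$.

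\emph{The reduction.} Consider an invariant method and put $m=\lfloor n/8q\rfloor$. If $m=0$, then $Pq\geq n^3/8$. Otherwise $m\geq n/16q$. For $\nu=1,\dots,m$, use Gram-Schmidt to choose $\bc_\nu\neq\mathbf{0}$ orthogonal to $\by_1,\dots,\by_{\nu-1}$. Let $\by_\nu$ be the component $\bw_{k1}$ of $\bu(\bJ_A,\br(\bc_\nu))$. The step has positive inner product with a nonzero gradient, so Eqn.~\ref{eq:residual} gives $\langle\bc_\nu,\by_\nu\rangle>0$. Hence the $\by_\nu$ are linearly independent. By invariance,
\[
\bu(\bJ_A,\br(\bc_\nu))-\bu(\bJ_A\bT_A,\br(\bc_\nu))=\bX_A\bu(\bJ_A,\br(\bc_\nu)),
\]
and the right side lists $\bA_i^{-1}\by_\nu$ for every $i\geq2$.

Take $\sigma(\bJ_A)$, $\sigma(\bJ_A\bT_A)$ and $\by_1,\dots,\by_m$ as advice. The $2m$ runs of the step make at most $t=2mq$ products for each $i$, and $t+2m\leq n/2$. Lemma~\ref{lem:compression} gives
\[
2M+mn\geq(n-1)mn/2.
\]
Since $P\geq mn$, we conclude that $M+P\geq mn^2/4\geq n^3/64q$.
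\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}.} Every cost is at least $P$, and MLP tasks exist by the last construction. Propositions~\ref{prop:lowerIII} and~\ref{prop:lowerII} give the other two lower bounds. For type III, the upper bound follows by storing $\bF^{-1}$.

For types I and II, take $\hat H\supseteq H$ from Lemma~\ref{lem:normalizer}. An invariant method for a group restricts to one for any subgroup. As $\hat H^\circ$ has finite index in $\hat H$, Lemma~\ref{lem:store} reduces the problem to $\hat H^\circ$, at the expense of one stored number. In type I, Proposition~\ref{prop:typeI} gives $\hat H^\circ\subseteq G_S$, and Theorem~\ref{thm:balanced} applies. The required subgroup of finite index is $H\cap\hat H^\circ$. In type II, Proposition~\ref{prop:typeII} gives $\hat H^\circ\subseteq\UU\Sigma$. Lemmas~\ref{lem:unipotent} and~\ref{lem:store} then give a method with memory $O(L^2n^3)$ and $4L-1$ passes. \qed

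\begin{Remark}
Neither lower bound uses linearity of the step in $\br$. Both hold for any regular rule which satisfies Eqn.~\ref{eq:invariance} and has $\langle\bg,\bu\rangle>0$ whenever $\bg\neq\mathbf{0}$. The type~III bound holds for every task, even if the step knows the original network and data in full and can multiply by $\bT$ and $\bT^\top$ directly. The type~II bound is a worst case over networks and inputs. It uses that the step sees the inputs only through its memory and its passes.
\end{Remark}

\section{the price of invariance for reductive groups}\label{sec:reductive}

We now drop the network structure and the assumption $H\supseteq\KK$. Let $H$ be a connected Lie subgroup of $\GL(V)$ which acts completely reducibly. Its Lie algebra is the direct sum of simple ideals $\fh_i$ and a center consisting of semisimple maps~\cite[Chapter III]{Jacobson}. These maps commute, so the center has dimension at most $P$.

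\subsection{Imbalance}~\mbox{}

A method turns covectors into vectors, and $\bF$ goes the other way. If there are enough equivariant maps $V^*\to V$, nothing needs to be inverted. The following quantity counts how many are needed.

\begin{Definition}
Let $\mu_i(Y)$ be the multiplicity in $V$ of an irreducible real $\fh_i$-module $Y$. The \emph{imbalance} of $\fh_i$ is
\[
\beta_i=\max_{Y:\,\mu_i(Y)>0}\frac{\mu_i(Y)}{\mu_i(Y^*)}\in[1,\infty].
\]
For $t\geq1$, put $D_t=\sum_{i:\,\beta_i>t}\dim\fh_i$.
\end{Definition}

\begin{Theorem}\label{thm:reductive}
Let $H$ be as above.
\begin{enumerate}
\item For every integer $t\geq1$, there is an $H$-invariant method on all tasks with $2t+1$ passes and memory $D_t+O(P)$.
\item Every $H$-invariant method with memory $M$ and $q$ passes, even on a single orbit, satisfies $(M+P)q\geq cD_{4q}$ for an absolute constant $c>0$.
\end{enumerate}
In particular, a family of such groups admits invariant methods with memory linear in $P$ and a bounded number of passes if and only if $D_t/P$ is bounded for some fixed $t$.
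\end{Theorem}

Call $\fh_i$ \emph{large} if $\dim\fh_i>1000\dim(\fh_iV)$. The next lemma is proved in Appendix~\ref{app:large}.

\begin{Lemma}\label{lem:large}
The ideals which are not large have total dimension $O(P)$. Each large ideal acts as zero on $\fh_iV$ for every other large ideal $\fh_i$. If $\fh_i$ is large and $\beta_i>1$, then it contains a copy of $\fsl(d_i,\RR)$ with $\dim\fh_i\leq4d_i^2$. Under this subalgebra, $\fh_iV$ is the sum of $a_i$ copies of $\RR^{d_i}$ and $b_i$ copies of its dual, where $a_i/b_i=\beta_i$.
\end{Lemma}

\noindent{\bf Proof of Theorem~\ref{thm:reductive}.} For (1), let $H_1$ be the connected subgroup generated by the large ideals with $\beta_i\leq t$. By Lemma~\ref{lem:large}, at most one of them acts on each irreducible $H_1$-summand of $V$. So the multiplicity of any irreducible $H_1$-module in $V^*$ is at most $t$ times its multiplicity in $V$, and $V^*$ embeds in $V^{\oplus t}$. This gives matrices $\bY_1,\dots,\bY_t$ with no common kernel such that $\bT\bY_j=\bY_j\bT^{-\top}$ for all $\bT\in H_1$. Define
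\begin{equation}\label{eq:selfdual}
\bK^{-1}=\sum_{j=1}^t\bY_j^\top\bF\bY_j.
\end{equation}
This matrix is positive-definite. Replacing $\bF$ by $\bT^\top\bF\bT$ turns it into $\bT^{-1}\bK^{-1}\bT^{-\top}$. We obtain an $H_1$-invariant method with no memory and $2t+1$ passes. The center and the remaining ideals generate a subgroup $H_2$ of dimension at most $D_t+O(P)$, and $H=H_1H_2$. Lemma~\ref{lem:store} finishes the construction.

For (2), let $i$ range over the large ideals with $\beta_i>4q$. For matrices $\bA_i\in\GL(d_i,\RR)$ of positive determinant, put $\bT_i=(\det\bA_i)^{-1/d_i}\bA_i$. By Lemma~\ref{lem:large}, $H$ contains the map $\bT$ which acts by $\bT_i$ on the $a_i$ standard summands, by $\bT_i^{-\top}$ on the $b_i$ dual summands, and trivially on a fixed complement.

Fix a task $\bJ_0$ in the orbit. Put $s_i=\lfloor d_i/6qa_i\rfloor$ and $m_i=a_is_i$. Every vector of $V$ is a step $\bu(\bJ_0,\br)$. So we can fix a sequence of residuals such that, for each $i$, the $m_i$ standard components of the first $s_i$ steps are linearly independent in $\RR^{d_i}$. Run the method on $\bJ_0\bT$ with these residuals. By Eqn.~\ref{eq:invariance}, the first $s_i$ runs apply $\bT_i^{-1}$ to those $m_i$ vectors. Afterwards we may read $\bA_i$.

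During these $s_i$ runs, we need at most $t_i=qm_i$ products with $\bT_i$ or $\bT_i^\top$. We also need at most $qb_is_i\leq m_i/4$ products with their inverses. Put the answers to the latter into the advice, together with $\sigma(\bJ_0\bT)$ and the determinants. Since $t_i+2m_i\leq d_i/2$, Lemma~\ref{lem:compression} gives
\[
M+P+\tfrac14\sum_im_id_i\geq\tfrac12\sum_im_id_i.
\]
Moreover, $m_i\geq d_i/6q-a_i$ and $\sum_ia_id_i\leq P$. Hence $5(M+P)\geq\sum_id_i^2/6q$, and so
\[
(M+P)q\geq\tfrac1{120}\sum_i\dim\fh_i.
\]
The other ideals counted by $D_{4q}$ have total dimension $O(P)$, and the cost is at least $P$. \qed

\subsection{Examples}~\mbox{}

If every $\beta_i$ is $1$ or $\infty$, the theorem shows that the price on any nonempty class of tasks is $\Theta(P+D_1)$. This includes every irreducible group, since $V$ is then isotypic under each $\fh_i$.

\begin{Example}[Groups preserving a form]
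Suppose $H$ preserves a nondegenerate bilinear form. Then every $\beta_i$ is $1$, and Eqn.~\ref{eq:selfdual} with $t=1$ needs no memory at all. So the symplectic group has price $\Theta(P)$, although it is noncompact and has dimension $P(P+1)/2$.
\end{Example}

\begin{Example}[Block and unitwise metrics]
The identity component of $\prod_i\GL(d_i,\RR)$, acting on $\bigoplus_i\RR^{d_i}$, has $\beta_i=\infty$ whenever $d_i\geq3$. Its price is $\Theta(\sum_id_i^2)$. Storing the diagonal blocks of $\bF$ is therefore optimal up to a constant. In particular, invariance to independent recombinations of the inputs of each unit~\cite{Ollivier} has price $\Theta(Ln^3)$.
\end{Example}

\appendix

\section{appendix}

\subsection{Proof of Lemma~\ref{lem:large}}\label{app:large}~\mbox{}

Decompose $V\otimes\CC$ into irreducible modules $V_\alpha$. Each is a tensor product of a character of the center and irreducible complex representations of the $\fh_i$, of dimensions $d_{\alpha i}$. If $d_{\alpha i}>1$, then $\fh_i$ acts faithfully on that factor, so $\dim\fh_i\leq2d_{\alpha i}^2$. Also,
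\[
\dim(\fh_iV)=\sum_{\alpha:\,d_{\alpha i}>1}\dim V_\alpha.
\]

For each $\alpha$, the ideals with $1<d_{\alpha i}\leq(\dim V_\alpha)^{1/3}$ have total dimension at most
\[
2(\dim V_\alpha)^{2/3}\log_2\dim V_\alpha=O(\dim V_\alpha).
\]
Together they contribute $O(P)$. At most two of the remaining ideals act on any $V_\alpha$, so for these $\sum_i\dim(\fh_iV)\leq2P$. Those among them which are not large contribute at most $2000P$. This proves the first claim.

Suppose two ideals with $\dim\fh_i\leq\dim\fh_j$ act on the same $V_\alpha$. Then $\dim(\fh_iV)\geq d_{\alpha i}d_{\alpha j}\geq\frac12\dim\fh_i$, so $\fh_i$ is not large. This proves the second claim.

For the rest, we use the following consequence of the classification of small representations~\cite{AVE}. A complex simple Lie algebra $\fg$ of dimension greater than $1000$ is classical, and its only nontrivial irreducible representations of dimension less than $\frac13\dim\fg$ are the standard one and its dual.

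Let $\fh_i$ be large. Its complexification is $\fg$ or $\fg\oplus\fg$, with $\fg$ simple and $\dim\fg>500\dim(\fh_iV)\geq1000$. A tensor product of two nontrivial representations of $\fg$ has dimension at least $\dim\fg$. Hence every nontrivial $\fh_i$-constituent of $V\otimes\CC$ is the standard representation of one copy of $\fg$, or its dual.

If $\fg$ is orthogonal or symplectic, these constituents are self-dual and $\beta_i=1$. If $\fh_i=\mathfrak{su}(p,p')$, complex conjugation exchanges the standard representation with its dual, and again $\beta_i=1$. The remaining algebras are $\fsl(d_i,\mathbb{D})$ with $\mathbb{D}\in\{\RR,\CC,\mathbb{H}\}$, of dimension at most $4d_i^2$. For these, $\fh_iV$ is a sum of copies of $\mathbb{D}^{d_i}$ and of its dual. Restriction to $\fsl(d_i,\RR)$ multiplies both multiplicities by $\dim_\RR\mathbb{D}$, which preserves their ratio. Composing with $\bX\mapsto-\bX^\top$ if necessary, we obtain $a_i\geq b_i$ and $a_i/b_i=\beta_i$. \qed

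\subsection{Trading memory for passes}\label{app:tradeoff}~\mbox{}

For any integer $1\leq t\leq P$, we compute $\bF^{-1}\bg$ with memory $O(P^2/t)$ and $O(t)$ passes. At fixed depth, the type~III bound is thus attained along the whole tradeoff curve. The construction is a version of the block Krylov factorization of~\cite{Eberly}, and parallels Hellman's tradeoff~\cite{Hellman}.

Put $s=\lceil P/t\rceil$. Fewer than $t$ eigenvalues of $\bF$ have multiplicity above $s$. Choose a polynomial $p$ of degree less than $t$ with $p(\lambda)=1/\lambda$ at those eigenvalues. List orthonormal eigenvectors for the other eigenvalues in increasing order, and deal them cyclically into $s$ groups. Each group has at most $t$ members, whose eigenvalues are distinct. Let $\bv_a$ be the sum of group $a$. Store $p$, the eigenvalues of each group, and the $\bv_a$. This takes $O(sP)$ numbers.

The step computes $\bF^j\bg$ for $j<t$. The numbers $\langle\bv_a,\bF^j\bg\rangle$ determine the coefficients of $\bg$ along the members of group $a$, through a Vandermonde system. Interpolation then gives polynomials $p_a$ of degree less than $t$ such that
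\[
\bF^{-1}\bg=p(\bF)\bg+\sum_ap_a(\bF)\bv_a.
\]
Collecting powers of $\bF$, Horner's rule evaluates the right side with $t-1$ further products.

\end{document}
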